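\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{fact}{Fact}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\CR}{CR}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\inte}{int}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}

\title{Bifurcation Detection by Learned Homeomorphisms:\\ Which Structurally Stable References Admit a Faithful Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work determines when the absence of bifurcation can be recognized by minimizing a loss. Let the reference be a structurally stable $C^2$ diffeomorphism of a closed connected manifold of dimension at least two, and let the unknown system be any homeomorphism. An upper semicontinuous loss whose optimal value vanishes exactly on the conjugates of the reference exists \emph{if and only if the reference is Anosov or north--south}. In these two cases an explicit loss works. In every other case, conjugacy cannot be decided even by two successive limits of continuous statistics, although the same loss still detects every change in the chain recurrent dynamics. A similar dichotomy holds for smooth vector fields and hyperbolic linear references. For a stable reference and a trapping ball, the optimal loss equals the diameter of the attractor. For a saddle, no such loss exists, even in the $C^\infty$ topology. The optimal loss is computed exactly for a planar pitchfork.
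\end{abstract}

\section{Introduction}
A system has bifurcated from a reference when no homeomorphism conjugates the two. \citet{tang2023} turned this definition into a data-driven test: fit a change of coordinates by regression, and report a bifurcation if the error stays large. That paper bounds the error from above in the absence of bifurcation, and observes numerically that it grows after a pitchfork. The test also needs a converse, namely that an arbitrarily small error implies conjugacy.

We ask whether \emph{any} choice of model class, penalty and error measure provides both directions. The answer depends on the reference, and we obtain it in two settings.
\begin{itemize}
\item In the first setting, the reference is a structurally stable $C^2$ diffeomorphism of a closed connected manifold of dimension $n\ge2$, and the unknown system is a homeomorphism. We give a loss that detects every change in the chain recurrent dynamics. For Anosov and north--south references it detects every bifurcation (Theorem~\ref{thm:pos}). For all other references no loss does so, nor does any test that takes two successive limits, such as sample size and then model size. The same two classes are the only ones for which an approximate conjugacy between conjugate systems must be close to an exact one (Theorem~\ref{thm:main}).
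\item In the second setting, the reference is a hyperbolic linear system and the unknown system is a smooth vector field. If the reference is stable and the field points into a ball, the optimal loss over polynomials equals the diameter of the attractor (Theorem~\ref{thm:sink}). If the reference is a saddle, the impossibility holds even for losses that use all derivatives of the field. For $n\ge3$ it also holds for orbital equivalence (Theorem~\ref{thm:saddle}).
\end{itemize}
The negative results concern tests that must be correct on all systems in these classes, including non-hyperbolic ones.

Comparing systems through a conjugacy error goes back at least to \citet{skufca2008}. Later methods use Koopman eigenfunctions \citep{bollt2018}, invertible networks \citep{chen2024} and composition operators \citep{godara2026}. On exact linearization, \citet{kvalheim2025} treat asymptotically stable equilibria without hyperbolicity, and \citet{liu2025} find obstructions from multiple limit sets. \citet{colbrook2024} count the limits needed to learn Koopman spectra. \citet{foreman2022} show that conjugacy of general \emph{pairs} of diffeomorphisms can be non-Borel, which leaves open the case of one fixed, well-behaved reference. Closest to Theorem~\ref{thm:main} is \citet{rocha2016}, who show that near-identity conjugacies between $C^1$-close structurally stable maps are unique exactly in the Anosov case.

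Our proofs use the semiconjugacy of \citet{walters1970} and limits of conjugates in the manner of \citet{anosov1970}. Topological saddles that are not conjugate to linear ones are known from work on Coleman's conjecture \citep{neumann1980,walker1980}, and oscillating transit times appear as an invariant in \citet{leroux1999}. What is new here is the classification, the explicit loss, and the proof that such examples cannot be separated from true conjugates.

\section{Preliminaries and Problem Settings}
Let $\mathcal F$ be a metric space of systems, and let $[g]\subseteq\mathcal F$ be the set of systems conjugate to a reference $g$.
\begin{definition}
A \emph{loss} is any family of upper semicontinuous functions $L_\theta:\mathcal F\to[0,\infty]$. It is \emph{faithful} for $g$ if $L_*=\inf_\theta L_\theta$ vanishes exactly on $[g]$. A \emph{two-limit test} is a family of continuous functions $\Gamma_{j,m}:\mathcal F\to\R$ such that $\lim_j\lim_m\Gamma_{j,m}$ is the indicator of $[g]$.
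\end{definition}
The index $\theta$ may contain a homeomorphism, network weights and hyperparameters. The regularized regression objective of \citet{tang2023} is a loss in this sense.

A faithful loss makes $[g]=\bigcap_j\bigcup_\theta\{L_\theta<1/j\}$ a $G_\delta$ set. If $[g]=\bigcap_jO_j$ with $O_j$ open and decreasing, then $\Gamma_{j,m}=\min\{1,m\operatorname{dist}(\cdot,\mathcal F\setminus O_j)\}$ is a two-limit test. Given a two-limit test, each set $\{\lim_m\Gamma_{j,m}\ge\frac12\}$ is $G_\delta$, and $[g]$ is the lower limit of these sets. Hence
\begin{equation}\label{eq:chain}
\text{faithful loss}\ \Rightarrow\ [g]\text{ is }G_\delta\ \Rightarrow\ \text{two-limit test}\ \Rightarrow\ [g]\text{ is }G_{\delta\sigma}.
\end{equation}
To refute the last property, fix $i:\N\to\N$ taking every value infinitely often, and call $i^{-1}(l)$ the $l$-th \emph{row}. Let $\mathcal Z\subseteq\{0,1\}^\N$ consist of the sequences with finitely many ones in each row.
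\begin{fact}[cf. \citealp{kechris1995}, \S23.A]\label{fact:Z}
The set $\mathcal Z$ is not $G_{\delta\sigma}$. Thus $[g]$ is not $G_{\delta\sigma}$ if $\mathcal Z$ is its preimage under a continuous map.
\end{fact}

In the first setting, $\mathcal F$ is the Polish group of homeomorphisms of a manifold $M$, with the complete metric $\max d(f,f')+\max d(f^{-1},f'^{-1})$.
\begin{assumption}\label{ass}
$M$ is a closed connected Riemannian manifold of dimension $n\ge2$. The $C^2$ diffeomorphism $g$ satisfies Axiom A and strong transversality, which is equivalent to $C^1$ structural stability \citep{robbin1971,mane1988}.
\end{assumption}
Write $\CR(f)$ for the chain recurrent set, which is upper semicontinuous in $f$. Then $\Omega=\CR(g)$ is the non-wandering set of $g$. We call $g$ \emph{Anosov} if all of $M$ is hyperbolic, and \emph{north--south} if $\Omega$ consists of one sink and one source. Put $\Lambda=M$ if $g$ is Anosov and $\Lambda=\Omega$ otherwise.
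\begin{fact}[cf. \citealp{bowen1975,pilyugin1999}]\label{fact:hyp}
Under Assumption~\ref{ass} the following hold.
\begin{enumerate}
\item[(a)] $\Omega$ is a finite union of transitive basic sets. Periodic points are dense in $\Omega$, with finitely many of each period. Stable manifolds of points of $\Omega$ cover $M$, and the basins of the attractors have open dense union. The same holds for $g^{-1}$.
\item[(b)] There is $c>0$ such that two orbits in $\Lambda$ that stay $c$-close coincide (expansivity). There is $\kappa>0$ such that, for small $e$, each $e$-pseudo-orbit in a fixed neighborhood of $\Lambda$ stays within $\kappa e/2$ of a unique orbit in $\Lambda$ (shadowing).
\item[(c)] If $T_zW^s(z)\cap T_zW^u(z)=0$ for every $z$, then $g$ is Anosov \citep{mane1977}.
\item[(d)] The operator $v\mapsto v-g_*v$ on continuous vector fields has a bounded linear right inverse \citep{robbin1971}.
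\end{enumerate}
\end{fact}
We use (d) in the following form. Let $(x_t)$ be a finite orbit segment, or a periodic orbit indexed cyclically by its least period. Nearby points $\exp_{x_t}v_t$ form an orbit exactly when
\begin{equation}\label{eq:orbit}
\mathcal Dv=Q(v),\qquad(\mathcal Dv)_t=v_t-Dg\,v_{t-1},
\end{equation}
where $Q$ is the nonlinear remainder. In the maximum norm, $\mathcal D$ has a linear right inverse $J$ with $\|J\|\le C$, where $C$ does not depend on the orbit. If the $x_t$ are distinct, extend the data by disjoint bump functions, apply (d), and restrict. Segments with repetitions follow by a limit, since non-periodic points are dense. Also $Q(0)=0$, and $Q$ is $\frac1{2C}$-Lipschitz on a ball of uniform radius $r_0$.

\begin{fact}[\citealp{effros1965}]\label{fact:effros}
For a continuous action of a Polish group on a Polish space, an orbit is $G_\delta$ if and only if the map from the group onto that orbit is open.
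\end{fact}
\begin{fact}[cf. \citealp{kirby1969,quinn1982}]\label{fact:annulus}
The closed region between two disjoint, nested, locally flat $(n-1)$-spheres in $\R^n$ is homeomorphic to $S^{n-1}\times[0,1]$. Every orientation-preserving homeomorphism of $S^{n-1}$ is isotopic to the identity.
\end{fact}

\begin{problem}\label{prob:1}
Determine which $g$ under Assumption~\ref{ass} admit a faithful loss, and construct one when it exists.
\end{problem}
\begin{problem}\label{prob:2}
Do the same for a reference $\dot y=Ay$ with $A$ hyperbolic, when the unknown system is a $C^\infty$ vector field on $\R^n$ whose flow $S^t$ is sampled at intervals $\tau$.
\end{problem}

\section{Proposed Approach}
\subsection{Loss Formulation}
The residual $e_h(f)=\max_xd\big(h(f(x)),g(h(x))\big)$ is not enough, because $h$ can compress the region where the two systems differ. We therefore add the largest distance between two states that $h$ fails to separate at the scale of its own residual:
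\begin{equation}\label{eq:loss}
L_h(f)=e_h(f)+\max\big\{d(x,y):\ d(h(x),h(y))\le\kappa\,e_h(f)\big\}.
\end{equation}
This quantity uses only one-step transitions. By compactness it is upper semicontinuous in $(h,f)$. For Problem~\ref{prob:1}, $h$ ranges over the homeomorphisms of $M$, and $\kappa$ is the constant of Fact~\ref{fact:hyp}(b). An exact conjugacy has zero loss, so only the converse needs proof.

\subsection{Consequences of a Vanishing Loss}
A minimizing sequence for \eqref{eq:loss} need not have a convergent subsequence. The next lemma replaces compactness.
\begin{lemma}\label{lem:rigid}
Let $\sigma:\Lambda\to\Lambda$ be continuous, commute with $g$, and be injective on periodic points. If $\Lambda\ne\Omega$, assume also that $\sigma$ is a homotopy equivalence. Then $\sigma$ is injective.
\end{lemma}
\begin{proof}
The set $R=\{(x,y):\sigma x=\sigma y\}$ is compact and invariant under $g\times g$. A periodic pseudo-orbit in $R$ with small jumps is shadowed by a pair of periodic points. Their $\sigma$-images have $c$-close orbits, so the two points coincide. Thus every chain recurrent point of $R$ lies on the diagonal. In particular, every pair in $R$ is asymptotic in both time directions.

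If $(x,y)\in R$ and $x\in\Omega$, both limit sets of the pair lie in the diagonal over one basic set, which is transitive. The pair is then chain recurrent in $R$, so $x=y$. This settles the case $\Lambda=\Omega$.

It remains to treat an Anosov map with $\Omega\ne M$. The compact set
\[
K=\{x:\ (x,y)\in R\text{ for some }y\text{ with }d(x,y)\ge c\}
\]
misses $\Omega$. Let $x$ lie in the basin of an attractor and in that of a repeller; such points are dense. A neighborhood $V$ of $x$ has $g^tV\cap K=\emptyset$ for all large $|t|$. After shrinking $V$, we also have $\diam g^tV<c$ for the remaining $t$. By expansivity $\sigma$ is injective on $V$, so it is a local homeomorphism at $x$.

Lift $g$ and $\sigma$ to the universal cover. The lift $\tilde\sigma$ is proper and has degree $\pm1$, and its fibers project bijectively onto those of $\sigma$. Let $x,y$ lie in one fiber of $\tilde\sigma$. Then so do $\tilde g^tx$ and $\tilde g^ty$, and their projections are close for large $|t|$. The lift of the second projection near $\tilde g^tx$ lies in the same fiber by uniform continuity, so it equals $\tilde g^ty$. Hence $x$ and $y$ share both a stable leaf and an unstable leaf.

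In local product coordinates, the stable and unstable holonomies from $x$ to $y$ combine into a homeomorphism $\lambda$ from a neighborhood of $x$ onto one of $y$. It preserves orientation, because both lifted foliations are transversely orientable. Fix a large $N$ and take $x'$ near $x$. For $|t|\ge N$ the orbit of $\lambda x'$ stays close to that of $x'$. For $|t|\le N$ these two orbits stay close to those of $y$ and $x$. Their $\tilde\sigma$-images are thus close at all times, and expansivity gives $\tilde\sigma\lambda=\tilde\sigma$.

Suppose that some fiber has two points. The maps $\lambda$ show that this happens on an open set, so we may take the fiber through a point where $\tilde\sigma$ is a local homeomorphism. Then $\tilde\sigma$ is a local homeomorphism, with the same orientation sign, at every point of that fiber. The fiber is finite and has cardinality $|\deg\tilde\sigma|=1$, a contradiction.
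\end{proof}

Now suppose that $L_{h_k}(f)\to0$. Put $e_k=e_{h_k}(f)$ and $f_k=h_kfh_k^{-1}$, so that $\max d(f_k,g)=e_k$. Let $\Lambda_f=M$ if $g$ is Anosov, and $\Lambda_f=\CR(f)$ otherwise. We discard finitely many $k$ whenever needed. The set $h_k(\Lambda_f)$ lies near $\Lambda$, so shadowing defines continuous maps
\[
\pi_k:\Lambda_f\to\Lambda,\qquad\pi_kf=g\pi_k,\qquad d(\pi_k,h_k)\le\kappa e_k/2 .
\]
By \eqref{eq:loss}, the fibers of $\pi_k$ have diameter at most $L_{h_k}(f)$.

Near a periodic orbit of $g$, the orbits of $f_k$ solve $\mathcal Dv=Q(v)+E(v)$, with $E$ continuous and $\|E\|\le2e_k$. The map $J(Q+E)$ preserves the ball of radius $4Ce_k$, so Brouwer's theorem gives a periodic orbit of $f_k$ in that ball. Expansivity then yields
\begin{equation}\label{eq:periodic}
\pi_k(\Fix f^m)=\Fix g^m\quad\text{for all }m\ge1 .
\end{equation}
Thus $\pi_k$ is onto when $\Lambda=\Omega$. When $\Lambda=M$, it is onto because it is homotopic to $h_k$.

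Fix one of these maps and call it $\pi$. If $\pi_kx=\pi_ky$, the $f$-orbits of $x$ and $y$ stay within $L_{h_k}(f)$ of each other. For large $k$ their $\pi$-images stay $c$-close, so $\pi x=\pi y$. Hence $\pi=\sigma_k\pi_k$ for a continuous $\sigma_k$ commuting with $g$. By \eqref{eq:periodic}, $\sigma_k$ maps each finite set $\Fix g^m$ onto itself, so it is injective on periodic points. If $\Lambda=M$, it is a homotopy equivalence. By Lemma~\ref{lem:rigid}, $\pi$ has the same fibers as $\pi_k$. Letting $k\to\infty$ shows that $\pi$ is a conjugacy from $\Lambda_f$ onto $\Lambda$.

Finally, let $g$ be north--south, so that $M$ is a topological sphere. Take a smooth ball $B$ around the sink with $g(B)\subset\inte B$, and replace $f$ by an $f_k$ so close to $g$ that it is homotopic to $g$ and $f(B)\subset\inte B$. The disjoint invariant sets $\bigcap_{t\ge0}f^t(B)$ and $\bigcap_{t\ge0}f^{-t}(M\setminus\inte B)$ each contain one of the two points of $\CR(f)$. Any other point in them would be homoclinic, hence chain recurrent. So both sets are single points, and the rest of $M$ is covered by the iterates of $B\setminus\inte f(B)$.

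By Fact~\ref{fact:annulus} there is a homeomorphism $j:B\setminus\inte f(B)\to B\setminus\inte g(B)$ equal to the identity on $\partial B$. Since $gf^{-1}$ preserves orientation, an isotopy in a collar makes $j=gf^{-1}$ on $f(\partial B)$. The maps $g^tjf^{-t}$ fit together and extend over the two fixed points to a conjugacy. This completes the proof of the following result.

\begin{theorem}\label{thm:pos}
Under Assumption~\ref{ass}, let $f$ be any homeomorphism of $M$. If $\inf_hL_h(f)=0$, then $f|_{\CR(f)}$ is conjugate to $g|_\Omega$. If $g$ is Anosov or north--south, then $\inf_hL_h(f)=0$ if and only if $f$ is conjugate to $g$.
\end{theorem}

\subsection{Obstruction for All Other References}
Put $d^f_N(x,y)=\max_{|t|\le N}d(f^tx,f^ty)$. A \emph{continuum} is a compact connected set.
\begin{definition}
A homeomorphism $f$ has a \emph{$(\delta,\epsilon)$-fold} if there are $N,x,y$ with $d_N^f(x,y)<\delta$ such that no continuum in $\{v:d^f_N(x,v)\le\epsilon\}$ contains both $x$ and $y$. It is \emph{fold-free} if for every $\epsilon>0$ there is $\delta>0$ for which it has no such fold.
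\end{definition}
Being fold-free is a conjugacy invariant, by uniform continuity. Having a $(\delta,\epsilon)$-fold is an open condition on $f$, because a Hausdorff limit of continua is a continuum.
\begin{lemma}\label{lem:foldfree}
The map $g$ is fold-free.
\end{lemma}
\begin{proof}
Let $d^g_N(x,y)\le r_0/3$, and let $v$ represent the orbit segment of $y$ in \eqref{eq:orbit} along that of $x$. Then $w=v-JQ(v)$ satisfies $\mathcal Dw=0$ and $\|w\|\le\frac32\|v\|$. For $s\in[0,1]$, the map $u\mapsto sw+JQ(u)$ is a $\frac12$-contraction of the ball of radius $3\|v\|$. Its fixed points form a path of solutions of \eqref{eq:orbit} from $0$ to $v$.
\end{proof}

\begin{lemma}\label{lem:plaque}
Suppose that $g$ is neither Anosov nor north--south. Then there are a wandering point $z$, a number $r>0$ and a $C^1$ submanifold $P\ni z$ with $1\le\dim P<n$ such that
\begin{enumerate}
\item[(i)] $P$ contains every $y$ with $\sup_td(g^ty,g^tz)\le r$;
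\item[(ii)] $\diam g^tP\to0$ as $|t|\to\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\nu(z)=\dim(T_zW^s(z)\cap T_zW^u(z))$, and suppose that $\nu$ takes only the values $0$ and $n$. By Fact~\ref{fact:hyp}(c) it takes the value $n$, so there is a periodic sink $q$. On $W^s(q)\setminus\{q\}$ we have $\nu=\dim W^u\ge1$, hence $\nu=n$. This set is connected since $n\ge2$, and it is covered by the disjoint open unstable manifolds of sources. It therefore lies in a single $W^u(p)$. Symmetrically, $W^u(p)\setminus\{p\}\subseteq W^s(q)$.

The open set $W^s(q)\cup W^u(p)$ then consists of $p$, $q$ and the iterates of a compact fundamental domain under a power of $g$. It is compact and so equals $M$. This makes $g$ north--south, a contradiction.

Choose $z$ with $1\le\nu(z)<n$. It is wandering, since $\nu=0$ on $\Omega$. By the stable manifold theorem, applied at a late iterate of $z$, all points whose forward orbits stay close to that of $z$ lie in a compact disc of $W^s(z)$ with $z$ in its interior. The forward iterates of this disc shrink to zero diameter. Take the analogous unstable disc, and let $P$ be their transverse intersection near $z$.
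\end{proof}

Assume now that $g$ is neither Anosov nor north--south. We construct a continuous family $f_a$, $a\in\{0,1\}^\N$, with $f_a\in[g]$ exactly when $a\in\mathcal Z$. The idea is to bend $P$ back toward itself by a conjugacy that commutes with $g$ except at two distant times, when $P$ is very small.

\paragraph{Geometry.} Shrink $P$ and $r$ so that $P$ lies in a chart $V$ with pairwise disjoint iterates. We arrange that $z=0$ and that $P$ is the trace in $V$ of a linear subspace containing the $x_1$-axis and contained in $\{x_n=0\}$. Put $r_i=2^{-i}r/3$. Choose segments $\gamma_i=[p_i,q_i]$ of the $x_1$-axis, and open balls $V_i\supset\gamma_i$ in $V$ with disjoint $x_1$-projections. By (ii), we can take them so close to $z$ that $\diam g^t(\gamma_i\cup\{z\})<r_i$ for all $t$.

Let $\Sigma_i\subset V$ be the set where $x_n=0$ and $x_1$ takes its value at the midpoint of $\gamma_i$. It has codimension two in $M$, yet every continuum in $P$ joining $p_i$ to $q_i$ meets it. Put $\epsilon_i=\min\{r_i,\frac12d(q_i,\Sigma_i)\}>0$.

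\paragraph{Induction.} We define homeomorphisms $\Psi_k$ and set
\[
\Phi_{a,k}=\Psi_1^{a_1}\cdots\Psi_k^{a_k},\qquad f_{a,k}=\Phi_{a,k}\,g\,\Phi_{a,k}^{-1}.
\]
At step $k$, write $i=i(k)$ and take $\delta_k\in(0,2^{-k})$, subject to a further bound from earlier steps that is given below. Choose $\eta>0$ so that each of the finitely many maps $\Phi_{a,k-1}$ sends points closer than $\eta$ to points closer than $\delta_k$. Choose $N_k$ with $\diam g^t\gamma_i<\eta$ for $|t|\ge N_k$. Then choose a connected open neighborhood $U_k\subseteq V_i$ of $\gamma_i$, contained in all earlier $U_l$ of the same row, such that
\[
\diam g^tU_k<r_i\quad(|t|\le N_k),\qquad\diam g^tU_k<\eta\quad(|t|\in\{N_k,N_k+1\}).
\]
The open set $U_k\setminus(\Sigma_i\cup\{q_i\})$ is connected. So there is a homeomorphism $\psi_k$, compactly supported in it, with $d^g_{N_k}(\psi_kp_i,q_i)<\eta$. Let $\Psi_k=g^t\psi_kg^{-t}$ on $g^tU_k$ for $|t|\le N_k$, and let $\Psi_k$ be the identity elsewhere.

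The map $\Psi_kg\Psi_k^{-1}$ differs from $g$ only on $g^{N_k}U_k$ and $g^{-N_k-1}U_k$, and there by less than $\eta$. The same bound holds for the inverses. Hence $f_{a,k}$ is within $2\delta_k$ of $f_{a,k-1}$. The limit $f_a=\lim_kf_{a,k}$ is therefore a homeomorphism depending continuously on $a$.

Every $\Phi_{a,k}$ fixes $\Sigma_i$ pointwise and fixes the $g$-orbit of $q_i$, for all $i$. On $g^tV_i$ only factors from row $i$ act, and they are supported in nested sets of diameter less than $r_i$. Thus
\begin{equation}\label{eq:move}
\Phi_{a,k}\text{ preserves }g^tV_i\text{ and moves its points by less than }r_i .
\end{equation}

\paragraph{Each active step creates a fold.} Let $a_k=1$ and $i=i(k)$, and write $\Phi=\Phi_{a,k}$ and $f=f_{a,k}$. Take $x=q_i$ and $y=\Phi p_i$. Then $f^tx=g^tq_i=\Phi_{a,k-1}g^tq_i$, while
\[
f^ty=\Phi_{a,k-1}g^t\psi_kp_i\quad(|t|\le N_k),\qquad f^ty=\Phi_{a,k-1}g^tp_i\quad(|t|>N_k).
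\]
Thus $d_N^f(x,y)<\delta_k$ for every $N$.

Suppose that no $N$ makes this pair a $(\delta_k,\epsilon_i)$-fold. A Hausdorff limit then gives a continuum $K\ni x,y$ whose $f$-orbits all stay within $\epsilon_i$ of the orbit of $x$. For $v\in\Phi^{-1}K$ and every $t$, \eqref{eq:move} gives
\[
d(g^tv,g^tz)\le d(g^tv,\Phi g^tv)+d(f^t\Phi v,f^tx)+d(g^tq_i,g^tz)\le r_1+2r_i\le r .
\]
By (i), $\Phi^{-1}K$ lies in $P$. It joins $p_i$ to $q_i$, so it meets $\Sigma_i$. As $\Phi$ fixes $\Sigma_i$, so does $K$, which contradicts $\epsilon_i<d(q_i,\Sigma_i)$.

So $f_{a,k}$ has a $(\delta_k,\epsilon_i)$-fold. By openness, there is $\rho_k>0$ such that this remains true within distance $\rho_k$ of each of these finitely many maps. The further bound mentioned above is $\delta_l<2^{-l-1}\rho_k$ for all $l>k$. It ensures that $f_a$ has a $(\delta_k,\epsilon_{i(k)})$-fold whenever $a_k=1$.

\paragraph{The two cases.} If $a\notin\mathcal Z$, some row $i$ contains infinitely many ones. Then $f_a$ has $(\delta,\epsilon_i)$-folds for arbitrarily small $\delta$, and $f_a\notin[g]$ by Lemma~\ref{lem:foldfree}.

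If $a\in\mathcal Z$, then $\Phi_{a,k}$ is eventually independent of $k$ on each set $\bigcup_tg^tV_i$. By \eqref{eq:move} and $r_i\to0$, the maps $\Phi_{a,k}$ and their inverses converge uniformly. The limit conjugates $g$ to $f_a$.

By Fact~\ref{fact:Z}, $[g]$ is not $G_{\delta\sigma}$. Together with \eqref{eq:chain} and Theorem~\ref{thm:pos}, this proves that (a)--(e) below are equivalent. Statement (f) says that $\phi\mapsto\phi^{-1}g\phi$ is open onto $[g]$, so it is equivalent to (e) by Fact~\ref{fact:effros}.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, with the unknown system ranging over the homeomorphisms of $M$, the following are equivalent.
\begin{enumerate}
\item[(a)] $g$ is Anosov or north--south.
\item[(b)] The loss \eqref{eq:loss} is faithful for $g$.
\item[(c)] Some loss is faithful for $g$.
\item[(d)] Conjugacy to $g$ has a two-limit test.
\item[(e)] The conjugacy class $[g]$ is a $G_\delta$ set.
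\item[(f)] For every $\epsilon>0$ there is $\delta>0$ such that, if $f\in[g]$ and a homeomorphism $h$ has $e_h(f)<\delta$, then $h$ is uniformly $\epsilon$-close to a conjugacy from $f$ to $g$.
\end{enumerate}
\end{theorem}
For example, all six statements fail for every Morse--Smale diffeomorphism with a saddle.

\subsection{Stable Linear References}
We turn to Problem~\ref{prob:2}. Let $A$ be Hurwitz and $\bar A=e^{\tau A}$; a source is handled by reversing time. Suppose that the vector field points strictly inward on the boundary of a closed ball $\mathcal X$, and let $\mathcal A=\bigcap_{t\ge0}S^t\mathcal X$ be its attractor. We use \eqref{eq:loss} with $S^\tau$ and $\bar A$ in place of $f$ and $g$, and with $\kappa=2\sum_{j\ge0}\|\bar A^j\|$. The map $h:\mathcal X\to\R^n$ need only be continuous.

Points of $\mathcal A$ have backward orbits in $\mathcal X$, so on $\mathcal A$
\[
h=\sum_{j\ge0}\bar A^j\,(h\circ S^\tau-\bar Ah)\circ S^{-(j+1)\tau}.
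\]
Hence $|h|\le\kappa e_h/2$ on $\mathcal A$, and $L_h\ge\diam\mathcal A$.

Conversely, let $\iota$ be a homeomorphism from $\partial\mathcal X$ onto an ellipsoid around the origin transverse to the linear flow. Each point of $\mathcal X\setminus\mathcal A$ is uniquely $S^tx$ with $x\in\partial\mathcal X$ and $t\ge0$. Following the classical construction \citep[cf.][]{kvalheim2025}, put $h_0(S^tx)=e^{tA}\iota(x)$, and $h_0=0$ on $\mathcal A$. This map is continuous, since $t\to\infty$ near $\mathcal A$. Its residual is zero, and $\mathcal A$ is the only fiber that can contain two points. So $L_{h_0}=\diam\mathcal A$, and $h_0$ is a conjugacy if $\mathcal A$ is a point. Upper semicontinuity and the Weierstrass theorem let us replace $h_0$ by polynomials.

\begin{theorem}\label{thm:sink}
If $A$ is Hurwitz and the vector field points strictly into $\mathcal X$, then
\[
\inf_{h\ \mathrm{polynomial}}L_h=\diam\mathcal A .
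\]
This value is zero if and only if a homeomorphism of $\mathcal X$ onto its image conjugates $S^t$ to $e^{tA}$ for $t\ge0$.
\end{theorem}
No invertibility constraint, non-resonance condition or matching of eigenvalues is needed.

\subsection{Saddle References}
Let $A$ have unstable dimension $n_u\ge1$ and stable dimension $n_s\ge1$. Its flow is conjugate to that of $F(x,y)=(x,-y)$, where $z=(x,y)\in\R^{n_u}\times\R^{n_s}$. We build two smooth families to which Fact~\ref{fact:Z} applies.

\paragraph{A family for conjugacy.} Off the two axes $\{x=0\}$ and $\{y=0\}$, put $\ell=-\log(|x||y|)$ and $\theta=\frac12\log(|x|/|y|)$. On the axes put $\ell=+\infty$. Along $F$ we have $\dot\ell=0$ and $\dot\theta=1$. Also
\[
m:=-\log|z|=\tfrac12\ell-\tfrac12\log(2\cosh2\theta)\le\tfrac12\ell-|\theta| .
\]
Fix the following smooth functions on $\R$:
\begin{itemize}
\item a nondecreasing $\beta$, equal to $1$ for $m\le0$ and to $e^{m^2}$ for $m\ge1$;
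\item a nondecreasing $\varsigma$ with bounded derivatives and $\ell\le\varsigma(\ell)\le\ell+2$, equal to $\ell$ for $\ell\le0$ and constant on $[k,k+\frac12]$ for each $k\ge1$;
\item $\varphi\ge0$, supported in $(0,\frac12)$, with maximum $1$;
\item $\chi\ge0$, supported in $(-1,1)$, with integral $1$.
\end{itemize}
The function $G(\ell)=\ell+\int_\R(\beta(m)-1)\,d\theta$ is smooth and strictly increasing. Define
\[
T_a(\ell)=G(\varsigma(\ell))+\sum_ka_k2^{-i(k)}\varphi(\ell-k),\qquad
B_a=\beta(m)+\big(T_a(\ell)-G(\ell)\big)\chi(\theta),
\]
and let $F_a=F/B_a$, with $F_a(0)=0$. Then $B_a\ge\beta(m)\ge1$, and $B_a=1$ for $|z|\ge3$.

As $\ell\to\infty$ we have $G^{(j)}(\ell)=O(\ell^{j+1}e^{\ell^2/4})$, and $\ell=2m+O(1)$ on the support of $\chi$. So near the origin each derivative of $B_a$ is $O(|z|^{-p}e^{m^2})$ for some $p$. Each derivative of $1/B_a$ is then $O(|z|^{-p'}e^{-m^2})$ for some $p'$, and tends to zero uniformly in $a$. Hence $F_a$ is smooth, and $a\mapsto F_a$ is continuous in the $C^\infty$ topology.

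Let $D^\pm(z)=\int_0^\infty(B_a-1)(e^{\pm t}x,e^{\mp t}y)\,dt$ be the delays accumulated along the orbit in the future and in the past. Put $\xi=e^{-D^+}x$ and $\eta=e^{-D^-}y$, with $\xi=0$ when $x=0$ and $\eta=0$ when $y=0$. These are continuous Koopman eigenfunctions of $F_a$:
\begin{equation}\label{eq:eig}
\xi\circ S^t=e^t\xi,\qquad\eta\circ S^t=e^{-t}\eta,\qquad|\xi||\eta|=e^{-T_a(\ell)} .
\end{equation}
The map $\pi=(\xi,\eta)$ preserves the directions of $x$ and $y$, and maps each axis bijectively to itself. It vanishes only at the origin. It is proper, because $\xi=x$ for $|x|\ge3$ and $\eta=y$ for $|y|\ge3$.

Let $a\in\mathcal Z$. The function $T_*(\ell)=G(\varsigma(\ell))-(1+e^\ell)^{-1}$ is an increasing homeomorphism of $\R$, and $T_a-T_*\to0$ as $\ell\to+\infty$. So $H=(e^{T_a(\ell)-T_*(\ell)}\xi,\eta)$, taken equal to $\pi$ on the axes, is continuous and intertwines the flows of $F_a$ and $F$. Off the axes, an orbit is determined by its two directions and its level $\ell$, and $H$ sends level $\ell$ to level $T_*(\ell)$. Hence $H$ is bijective, and it is a conjugacy by invariance of domain.

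Let $a\notin\mathcal Z$. Then $a_k2^{-i(k)}$ equals some fixed $b>0$ for infinitely many $k$, and we consider only these $k$. Fix two directions and a small $\rho>0$. Let $z_k$ and $z_k'$ be the points with these directions and $|\eta|=\rho$ on the levels $k$ and $k+\frac12$. Since $T_a$ agrees on these two levels, $\pi(z_k)=\pi(z'_k)$. Let $N_k$ be the largest integer with $e^{N_k\tau}|\xi(z_k)|\le\rho$.

For $0\le t\le N_k\tau$, both orbits stay in $\{|\pi|\le2\rho\}$, which shrinks to the origin with $\rho$. Their distance tends to zero uniformly on this time interval as $k\to\infty$. Indeed, any limit pair lies on the axes and has equal $\pi$-images.

Suppose that $S^\tau$ is conjugate to $\bar A$ near the origin. Pulling back straight segments gives paths from $z_k$ to $z_k'$ whose first $N_k$ iterates have diameters tending uniformly to zero. We have $|\eta|=\rho$ at $z_k$ and $|\xi|\ge e^{-\tau}\rho$ at its $N_k$-th iterate. By \eqref{eq:eig} and uniform continuity, $\log|\eta|$ and $\log|\xi|$ vary by $o(1)$ along these paths, and so does $T_a(\ell)$. But each path crosses a level where $T_a=T_a(k)+b$. This contradiction shows that even the sampled maps are not locally conjugate.

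\paragraph{A family for orbital equivalence.} An orbital equivalence sends orbits to orbits and preserves only the direction of time. The fields above are all orbitally equivalent to $F$, so a second family is needed. Let $n\ge3$. Reversing time if necessary, assume $n_u\ge2$.

On $\{x\ne0\}$ use the coordinates $v=-\log|x|$ and $(x/|x|,\zeta)\in S^{n_u-1}\times\R^{n_s}$, where $\zeta=|x|y$. Then $F=-\partial_v$. Identify the sphere with $\{\zeta=0\}$. On it, choose disjoint closed discs $D_i$ shrinking to a point, smaller closed discs $D_i'\subset\inte D_i$, points $q_i\in\inte D_i\setminus D_i'$, and distinct points $p_k\in\inte D'_{i(k)}$.

We choose decreasing numbers $\rho_k\le e^{-2k-2}$ and diffeomorphisms $\psi_k$ inductively. With $i=i(k)$, the open set
\[
\big(\inte D_i\times\{|\zeta|<\rho_k\}\big)\setminus\big(\partial D_i'\cup\{q_i,p_1,\dots,p_{k-1}\}\big)
\]
is connected, since the removed part has codimension at least two. By a smooth isotopy compactly supported in it, obtain $\psi_k$ taking $p_k$ so close to $q_i$ that every product $\psi_j^{a_j}\cdots\psi_{k-1}^{a_{k-1}}\psi_k$ sends $p_k$ within $1/k$ of $q_i$. Then take $\rho_{k+1}$ so small that $\psi_1,\dots,\psi_k$ fix every set $\partial D_l'\times\{|\zeta|\le\rho_{k+1}\}$ pointwise.

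The isotopy gives a field $Y_k$, tangent to the sections $\{v=\mathrm{const}\}$ and compactly supported in $\{k<v<k+1,\ |\zeta|<\rho_k\}$, such that $F+Y_k$ has transition map $\psi_k$ from $v=k+1$ to $v=k$. Its support lies in the cone $|y|\le|x|$. Choose a smooth $w\le1$, positive off the origin and flat there, with $\|wY_k\|_{C^k}\le2^{-k}$. Then $\hat F_a=w\,(F+\sum_ka_kY_k)$ is smooth and continuous in $a$.

If $a\in\mathcal Z$, each product $\psi_j^{a_j}\psi_{j+1}^{a_{j+1}}\cdots$ converges to a homeomorphism of the section $v=j$. This is because every row contributes finitely many factors and the supports of the rows shrink. Transported along orbits, these products define a homeomorphism of $\{x\ne0\}$ that preserves $|x|$ and is the identity outside the cone. It extends by the identity across $\{x=0\}$, and it is an orbital equivalence from $F$ to $\hat F_a$.

If $a\notin\mathcal Z$, fix $j\ge1$ and write $\Phi_k=\psi_j^{a_j}\cdots\psi_k^{a_k}$. A backward orbit with $|\zeta|>\rho_{k+1}$ at $v=k+1$ is never deflected again, and escapes. So the unstable set of the origin lies in the cone and meets the section $v=j$ in
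\[
K=\bigcap_{k\ge j}\Phi_k\{|\zeta|\le\rho_{k+1}\}.
\]
Take a row $i$ with infinitely many ones, and let $k$ run over their positions. The points $\Phi_kp_k$ lie in $K$ and converge to $q_i\in K$. Take a connected subset of $K$ containing $\Phi_kp_k$ and $q_i$. Its preimage under $\Phi_k$ meets $\partial D_i'\times\{|\zeta|\le\rho_{k+1}\}$, which $\Phi_k$ fixes, so its diameter is bounded below. Hence $K$ is not locally connected.

The unstable set is locally $K\times\R$ and $j$ is arbitrary, so it fails to be locally connected in every neighborhood of the origin. A local orbital equivalence would identify its germ with that of a linear subspace, so none exists. Fact~\ref{fact:Z} and \eqref{eq:chain} now give the last result.

\begin{theorem}\label{thm:saddle}
Let $A$ be hyperbolic with eigenvalues on both sides of the imaginary axis. On the space of $C^\infty$ vector fields on $\R^n$ with the compact-open $C^\infty$ topology, conjugacy to $\dot y=Ay$ has no faithful loss and no two-limit test. This holds for conjugacy of flows or of time-$\tau$ maps, either globally or near the origin. If $n\ge3$, it also holds for global or local orbital equivalence.
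\end{theorem}

\section{Case Study}
We evaluate the optimal loss on the example of \citet{tang2023},
\[
\dot x_1=\alpha x_1+x_2+\frac{\sin2\pi x_1}{2\pi},\qquad\dot x_2=x_1-x_2,\qquad\alpha<-1 .
\]
Since $x\cdot\dot x=(\alpha+1)x_1^2-(x_1-x_2)^2+O(|x|)$, the field points into every large ball. Let $r\ge0$ be the largest root of $(\alpha+1)r+\sin(2\pi r)/2\pi=0$. The points $\pm(r,r)$ are equilibria, so they belong to $\mathcal A$.

Let $\mu$ be the maximum of $\max\{x_1,x_2\}$ on $\mathcal A$. A coordinate attaining $\mu$ has zero time derivative, because $\mathcal A$ is invariant. If $x_2$ attains it, then $x_1=x_2$, so $x_1$ attains it in any case. The equation $\dot x_1=0$ and the bound $x_2\le\mu$ give $(\alpha+1)\mu+\sin(2\pi\mu)/2\pi\ge0$, whence $\mu\le r$. By symmetry, $\mathcal A\subseteq[-r,r]^2$.

For every Hurwitz reference and every sampling interval, Theorem~\ref{thm:sink} gives $L_*=2\sqrt2\,r$. In particular,
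\[
L_*=0\quad\text{for }\alpha\le-2,\qquad L_*\sim\frac{2\sqrt3}{\pi}\sqrt{\alpha+2}\quad\text{as }\alpha\downarrow-2 .
\]
The optimal loss leaves zero exactly at the pitchfork, and it equals the distance between the outermost equilibria.

\section{Conclusion}
Among the references of Assumption~\ref{ass}, conjugacy of an arbitrary homeomorphism can be recognized by loss minimization exactly for Anosov and north--south maps. For the others, the loss \eqref{eq:loss} detects changes in the chain recurrent dynamics, but every loss misclassifies some system. For smooth fields and hyperbolic linear references, the dividing line runs between sinks or sources and saddles.

Three questions remain open. The counterexamples in Theorem~\ref{thm:main} are homeomorphisms, and we do not know whether that classification persists among diffeomorphisms. The counterexamples in Theorem~\ref{thm:saddle} are smooth but flat at the equilibrium, so analytic systems may behave better. Finally, \eqref{eq:loss} is non-convex and is evaluated over the whole state space, and its computational and sample complexity have not been studied here.

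\end{document}
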